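# Regression estimation with an unknown biasing function from time-stamped strong mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary, geometrically strong mixing process $(U_t,V_t)$ in $[0,1]^{d+1}$ is observed on $[0,n)$ at conditionally Poisson times of intensity $\omega(U_t,V_t)$, so that the recorded values are biased by $\omega$. We show that $\omega$ need not be known if the times are recorded too. Suppose that $\omega$ and the marginal density are bounded above and below, and that increments over time $t$ have conditional mean size $O(t^\gamma)$. If $\omega$ is $\beta$-Hölder with $\beta>1/2$, the minimax $L^p$ rate for a regression function in $B^s_{\tilde p,q}$, with $s\le\beta$ and $\tilde p\ge p$, is
$$n^{-s/(2s+d)}+n^{-\beta/(2\beta+d+1/\gamma)} .$$
Hence not knowing $\omega$ costs nothing in rate exactly when $\beta\ge s(1+\frac1{\gamma d})$. A thresholding estimator is optimal up to a logarithmic factor also for $\tilde p<p$, provided $d/\tilde p<s\le\beta$. For $\tilde p\ge p$ and weights with no smoothness, we find the constant $C$ for which the rate is $\exp\{-(C+o(1))\sqrt{\ln n}\}$.

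**Keywords** Regression estimation · Biased data · Unknown weight · Strong mixing · $L^p$ risk · Minimax rate

**Mathematics Subject Classification** 62G08 · 62G20 · 62M09

## 1 Introduction and preliminary

Data are biased when the chance of recording a value depends on that value. In the regression setting one observes pairs $(X_i,Y_i)$ with density
$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad \mu=E\,\omega(U,V),\tag{1}$$
where $g$ is the density of the pair $(U,V)$ of interest. The target is
$$r(x)=E(\rho(V)\mid U=x).\tag{2}$$
Wavelet estimators for independent data were studied by Chesneau and Shirazi (2014) and Kou and Liu (2017). For strong mixing data, Chaubey et al. (2013) treated the $L^2$ risk and Kou and Liu (2018) the $L^p$ risk.

All these papers take $\omega$ as known. This is rarely realistic, but $f$ determines only the product $\omega g$. The known remedies use a second, overlapping sample (Lloyd and Jones 2000), an instrument (D'Haultfœuille 2010; Breunig et al. 2018), or a parametric model for the process and its sampling (Duffie and Glynn 2004; Diggle et al. 2010). Hsiao and Waller (2025) weight by an estimated sampling intensity, and point out that the usual kernel estimates of this intensity are not consistent.

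In this paper we show that serial dependence can replace the knowledge of $\omega$. The data come from one path of a strong mixing process with mildly regular increments, sampled at a rate that depends on its current value. The sampling times are recorded. Under the boundedness assumptions of Sect. 1.2, we determine the minimax rate when $\omega$ has smoothness above $1/2$ and is at least as smooth as $r$. No Markov property or parametric form is assumed, and the density $h$ of $U$ is unknown as well. A second theorem describes what happens when $\omega$ has no smoothness.

### 1.1 Multiresolution and Besov spaces

Fix an integer $m\ge1$. Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Let $\mathcal V_j$ consist of the functions that are polynomials of degree less than $m$ in each variable on every $Q\in\mathcal D_j$. These are the multiwavelet scaling spaces of Alpert (1993).

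Write $\Omega_m(r,t)_{u}$ for the modulus of smoothness of order $m$ in $L^u([0,1]^d)$. For $0<s<m$, $\tilde p,q\in[1,\infty]$ and $H>0$, put
$$B^s_{\tilde p,q}(H)=\Big\{r:\ \big\|\big(2^{js}\Omega_m(r,2^{-j})_{\tilde p}\big)_{j\ge0}\big\|_{l_q}\le H\Big\}.$$

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. The constant may depend on the fixed parameters of the problem and on the order of a moment. It does not depend on $n$, on the level $j$, or on the particular process and weight.

**Lemma 1.1** (DeVore and Popov 1988) *For $1\le u\le\infty$, $\inf_{F\in\mathcal V_j}\|r-F\|_u\lesssim\Omega_m(r,2^{-j})_u$.*

Equivalence of norms on polynomials and Jensen's inequality also give
$$\|F\|_u\lesssim2^{jd(1/\tilde p-1/u)_+}\|F\|_{\tilde p}\qquad(F\in\mathcal V_j,\ u>0).\tag{3}$$

### 1.2 Problem and main theorem

Put $D=d+1$, and measure distances in $[0,1]^D$ in the maximum norm. Let $Z_t=(U_t,V_t)$, $t\in\mathbb R$, be a strictly stationary process in $[0,1]^d\times[0,1]$ with right-continuous paths. Given the path, the times $T_1<T_2<\cdots$ form a Poisson process on $[0,\infty)$ with intensity $\omega(Z_t)$. For an integer $n$, we observe
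$$(T_i,W_i)\ \text{ for all }T_i<n,\qquad W_i=(X_i,Y_i)=Z_{T_i}.$$
The values $W_i$ have mean measure $n\mu f$, with $f$ as in (1). We estimate the function (2) for $(U,V)=Z_0$.

**Definition 1.1** The strong mixing coefficient $\alpha_Z(t)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(Z_u,u\le0)$ and $B\in\sigma(Z_u,u\ge t)$.

We use the following assumptions.

**H1.** $Z_0$ has a density $g$ with $c_1^{-1}\le g\le c_1$ on $[0,1]^D$, where $c_1>1$.

**H2.** $\omega$ is Borel and $a\le\omega\le b$, where $0<a<b$.

**H3.** The known function $\rho$ is Lipschitz and not constant on $[0,1]$.

**H4.** $\alpha_Z(t)\le c_2e^{-c_3t}$, where $c_2\ge1$ and $0<c_3\le1$.

**H5.** $E(|Z_t-Z_0|\mid Z_0)\le c_4t^\gamma$ for $t>0$, where $0<\gamma\le1$ and $c_4\ge3$.

**H6.** The Hölder norm of $\omega$ of order $\beta$ is at most $c_5$, where $\beta>1/2$ and $c_5>b$.

For integer $\beta$, H6 refers to Lipschitz derivatives of order $\beta-1$. The restrictions on $c_1,\dots,c_5$ can always be met by weakening the assumptions. They serve only in the lower bounds.

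**Example 1** Take $D$ independent standard stationary Ornstein–Uhlenbeck processes. Apply the normal distribution function to each, and then any bi-Lipschitz bijection of the cube. The result satisfies H1, H4 and H5 with $\gamma=1/2$.

**Example 2** Let $Z$ leave a state $z$ at rate $\omega(z)/b$ and jump to a uniform point. Then $g\propto1/\omega$, and H1, H4 and H5 hold with $\gamma=1$. With probability $1/(1+b)$ the initial state is never observed, and given this event the law of $(W_1,W_2,\dots)$ does not depend on $\omega$. So $r$ cannot be estimated consistently from this sequence alone, and the times are needed.

Our estimators rest on one identity. If $I^-$ and $I^+$ are disjoint intervals of length $\tau$, then for $v=1/\omega$ and every bounded $\phi$,
$$E\sum_{T_i\in I^-}\phi(W_i)\Big[1-\frac1\tau\sum_{T_l\in I^+}v(W_l)\Big]=0.\tag{4}$$
This resembles the equations of D'Haultfœuille (2010) and Breunig et al. (2018), with a slightly earlier observation as the instrument. We solve it by an iteration of Landweber (1951) type, with fresh data at each step.

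*Estimation of the weight.* Let $\eta\sim n^{-1/(2\beta+d+1/\gamma)}$ be a power of 2. Let $\tau$ be the largest power of 2 with $(2\tau)^\gamma\le\kappa\eta$, where $\kappa\in(0,1)$ is fixed in Proposition 2.1. Partition $[0,1]^D$ into cubes $R$ of side $\eta$ and lowest corner $z_R$, and let $R(z)$ be the cube containing $z$.

Let $\mathbf q$ be a vector whose entries form an orthonormal basis, in $L^2([0,1]^D)$, of the polynomials of degree less than $\beta$. Put $\mathbf q_R(z)=\mathbf q((z-z_R)/\eta)$. For an array of vectors $\theta=(\theta_R)$, define $v_\theta(z)=\theta_{R(z)}^{\top}\mathbf q_{R(z)}(z)$ and
$$v_\theta(z,z')=\begin{cases}\theta_{R(z)}^{\top}\mathbf q_{R(z)}(z'),&|z'-z|\le\eta,\\ v_\theta(z'),&|z'-z|>\eta.\end{cases}$$

Let $M=\lceil\ln^2n\rceil$. Starting at 0, take consecutive intervals $B_1,\dots,B_M$ of lengths $n_k=\lfloor n/(4(M+1-k)^2)\rfloor$. They lie in $[0,n/2)$. Cut them into intervals $I$ of length $2\tau$, with left and right halves $I^-$ and $I^+$. Define
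$$\Phi_k(\theta)_R=\frac{2}{n_k\eta^D}\sum_{I\subset B_k}\sum_{T_i\in I^-}1_R(W_i)\,\mathbf q_R(W_i)\Big[1-\frac1\tau\sum_{T_l\in I^+}v_\theta(W_i,W_l)\Big],$$
$$\theta^0=0,\qquad\theta^k=\theta^{k-1}+\frac{\Phi_k(\theta^{k-1})}{2c_1b^2},\qquad\widehat v=v_{\theta^M}.\tag{5}$$
With $B_0=[\lceil n/2\rceil,n)$ and $n_0=|B_0|$, we estimate $S(\psi)=E\psi(Z_0)$ by
$$\widehat S(\psi)=\frac1{n_0}\sum_{T_i\in B_0}\psi(W_i)\,\widehat v(W_i).\tag{6}$$

*Estimation of the regression function.* Let $\mathbf p(x)$ be the vector of monomials spanning $\mathcal V_0$, and let $K(x)=\prod_{i=1}^dx_i(1-x_i)$. For $Q\in\mathcal D_j$, let $\mathbf p_Q$ and $K_Q$ be these functions moved to $Q$ by the affine change of variable and set to zero outside $Q$. Applying $S$ to each entry, put
$$G_Q=2^{jd}S(K_Q\mathbf p_Q\mathbf p_Q^{\top}),\qquad\mathbf b_Q=2^{jd}S(K_Q\mathbf p_Q\,\rho),\qquad r_j=\sum_{Q\in\mathcal D_j}\mathbf p_Q^{\top}G_Q^{-1}\mathbf b_Q.$$
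By H1 and H3, $\|G_Q^{-1}\|\lesssim1$ and $|G_Q^{-1}\mathbf b_Q|\le c_0$ for a known constant $c_0$. Define $\widehat G_Q$ and $\widehat{\mathbf b}_Q$ with $\widehat S$ in place of $S$. Let $\widehat\lambda_Q$ be a measurable minimizer of $|\widehat G_Q\lambda-\widehat{\mathbf b}_Q|$ over $|\lambda|\le c_0$. Put $\widehat r_j=\sum_Q\mathbf p_Q^{\top}\widehat\lambda_Q$ and $\widehat r_{-1}=r_{-1}=0$.

The projection estimator and the thresholding estimator are
$$\widehat r_n^{\,pro}=\widehat r_{j_0},\qquad\widehat r_n^{\,non}(x)=\sum_{j=0}^{j_1}\mathrm{soft}_{t_j}\big(\widehat r_j(x)-\widehat r_{j-1}(x)\big),\tag{7}$$
where $\mathrm{soft}_t(y)=\mathrm{sgn}(y)(|y|-t)_+$ and
$$2^{j_0}\sim n^{\frac1{2s+d}},\qquad2^{j_1d}\sim\frac n{\ln^6n},\qquad t_j=\sqrt{\frac{2^{jd}}n}\,\ln^2n .$$

Fix $\rho$ as in H3. Let $\mathcal M_\beta$ be the set of all processes and weights that satisfy the other five assumptions and have $r\in B^s_{\tilde p,q}(H)$. Let $\mathcal M_0$ be defined in the same way without H6. Put
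$$\alpha_0=\begin{cases}\dfrac{s}{2s+d},&\tilde p\ge\dfrac{pd}{2s+d},\\[3mm]\dfrac{s-d/\tilde p+d/p}{2(s-d/\tilde p)+d},&\tilde p<\dfrac{pd}{2s+d},\end{cases}\qquad\qquad\alpha_\beta=\frac{\beta}{2\beta+d+1/\gamma}.$$

**Main Theorem** *Let $1\le p<\infty$, $\tilde p,q\in[1,\infty]$, $0<s<m$ and $\beta>1/2$. Assume that $\tilde p\ge p$ or $s>d/\tilde p$. Then for large $n$,*
$$\sup_{\mathcal M_\beta}E\|\widehat r_n^{\,pro}-r\|_p^p\lesssim n^{-p\min\{\alpha_0,\alpha_\beta\}}\qquad\text{if }\tilde p\ge p,\tag{8a}$$
$$\sup_{\mathcal M_\beta}E\|\widehat r_n^{\,non}-r\|_p^p\lesssim(\ln n)^{3p}\,n^{-p\min\{\alpha_0,\alpha_\beta\}}.\tag{8b}$$
*With $\beta'=\max\{s,\beta\}$ and the infimum taken over all estimators,*
$$\inf_{\widehat r}\sup_{\mathcal M_\beta}E\|\widehat r-r\|_p^p\gtrsim n^{-p\min\{\alpha_0,\alpha_{\beta'}\}}.\tag{8c}$$
*In particular, the minimax exponent is $\min\{\alpha_0,\alpha_\beta\}$ whenever $s\le\beta$.*

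Without H6, consistent estimation remains possible, but not at any polynomial rate.

**Theorem 1.1** *Let $1\le p<\infty$, $\tilde p\ge p$, $q\in[1,\infty]$ and $0<s<m$. Put $\varkappa=\ln\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}$. Let $c(s)=\sqrt s$ for $s\le1$ and $c(s)=2s/(s+1)$ for $s\ge1$. Then*
$$\inf_{\widehat r}\sup_{\mathcal M_0}\big(E\|\widehat r-r\|_p^p\big)^{1/p}=\exp\big\{-(c(s)+o(1))\sqrt{\gamma\varkappa\ln n}\big\}.$$

Both lower bounds hold even if $h\equiv1$ is known.

**Remark 1** If $\omega$ is known, take $\widehat v=1/\omega$ in (6). Our proof then gives (8a) and (8b) with the exponent $\alpha_0$, and the lower bound $n^{-p\alpha_0}$ is proved with a constant weight. So $\alpha_0$, the classical exponent for independent data, is the exponent for a known weight. The doubling of $d$ for $p>2$ in the bounds of Kou and Liu (2018) does not occur in our sampling scheme.

For $\tilde p\ge p$ and $\beta>1/2$, it follows that the known-weight rate is attainable without knowing $\omega$ if and only if $\beta\ge s(1+\frac1{\gamma d})$.

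**Remark 2** The term $1/\gamma$ has a simple meaning. To resolve $\omega$ at scale $\eta$ one needs pairs of observations within time $\eta^{1/\gamma}$ of each other, and there are about $n\eta^{1/\gamma}$ of them. Equation (4) is exact, and H5 serves only to invert it. This is why high smoothness of $\omega$ can be exploited even when the paths are rough or have jumps.

**Remark 3** The estimator $\widehat r_n^{\,non}$ does not depend on $s,\tilde p,q$ or $p$. It does depend on $\beta$, $\gamma$ and the constants in the assumptions. We do not determine the exact rate for $s>\beta>1/2$ or for $0<\beta\le1/2$.

## 2 Three propositions

Throughout, $n$ is large. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$, uniformly over the model and the indices involved. A union of polynomially many such events is negligible. We write $E_Z$ for expectation given the path.

Call a sequence $(\xi_i)$ *local* if $\xi_i$ is a fixed measurable functional of $\{Z_{i+t}:0\le t<1\}$ and $|\xi_i|\lesssim1$. By H4 it is geometrically strong mixing, so the following inequality applies.

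**Lemma 2.1** (Merlevède et al. 2009, Theorem 2) *Let $(\xi_i)$ be stationary and centered, with $|\xi_i|\le1$ and strong mixing coefficients at most $e^{-ck}$, $k\ge1$. Put $V=\mathrm{var}\,\xi_0+2\sum_{k\ge1}|\mathrm{cov}(\xi_0,\xi_k)|$. There is $C=C(c)>0$ such that for $N\ge2$ and $x>0$,*
$$P\Big(\Big|\sum_{i=1}^N\xi_i\Big|\ge x\Big)\le2\exp\Big\{-\frac{Cx^2}{NV+1+x\ln^2N}\Big\}.$$

**Lemma 2.2** *Let $N\le n$, $\delta\lesssim1$ and $N\delta\gtrsim\ln^6n$. Let a bar denote the average of $N$ consecutive terms.*

(a) *If $(\xi_i)$ is local and $E|\xi_0|\lesssim\delta$, then $|\bar\xi-E\xi_0|\le\sqrt{\delta/N}\,(\ln n)^{3/2}=o(\delta)$ outside a negligible event.*

(b) *Let $\delta=2^{-jd}$. Let $(\xi^Q_i)$, $Q\in\mathcal D_j$, be local, with $\sum_Q|\xi_0^Q|\lesssim1$ and $E|\xi_0^Q|\lesssim\delta$. Then for $u\ge2$,*
$$\delta\sum_QE|\bar\xi^Q-E\xi_0^Q|^u\lesssim(\delta/N)^{u/2}.$$

*Proof* The covariance inequality for bounded variables gives $|\mathrm{cov}(\xi_0,\xi_k)|\lesssim\min\{\delta,e^{-c_3k}\}$. Hence $V\lesssim\delta\ln n$, and Lemma 2.1 bounds the probability in (a) by $2e^{-c\ln^2n}$.

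For (b) we use a random sign argument from Rio (2017, Chapter 1). Let $C_Q(k)$ and $\sigma_Q$ be the absolute value and the sign of $\mathrm{cov}(\xi^Q_0,\xi^Q_k)$. Averaging over independent uniform signs $\epsilon_Q$,
$$\sum_QC_Q(k)=E_\epsilon\,\mathrm{cov}\Big(\sum_Q\epsilon_Q\xi_0^Q,\sum_Q\epsilon_Q\sigma_Q\xi_k^Q\Big)\lesssim e^{-c_3k}.$$
Since $C_Q(k)\lesssim\delta$, we get $\sum_QC_Q(k)^{u/2}\lesssim\delta^{u/2-1}e^{-c_3k}$. Minkowski's inequality then yields $\sum_QV_Q^{u/2}\lesssim\delta^{u/2-1}$. Integrating the bound of Lemma 2.1 gives
$$E|\bar\xi^Q-E\xi_0^Q|^u\lesssim(V_Q/N)^{u/2}+(\ln^2n/N)^u,$$
and (b) follows. □

For an array $w=(w_R)$, let $\|w\|_u$ be the $l_u$ norm of the Euclidean lengths $|w_R|$. Let $\theta^*_R$ hold the coefficients of the Taylor polynomial of $1/\omega$ at $z_R$, of degree $\lceil\beta\rceil-1$. By H2 and H6, $\|\theta^*\|_\infty\lesssim1$ and
$$|v_{\theta^*}(z,z')-1/\omega(z')|\lesssim\eta^\beta\qquad\text{for all }z,z'\in[0,1]^D.\tag{9}$$
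Put $\nu=\eta^{2\beta-1}$. This is of the order of a negative power of $n$, because $\beta>1/2$. Moreover,
$$n_k\tau\eta^D\sim\nu^{-1}(M+1-k)^{-2}.\tag{10}$$
Define a random probability measure $\Pi_k$ on pairs $(z,z')$ by
$$\int F\,d\Pi_k=\frac2{n_k\tau}\sum_{I\subset B_k}\int_{I^-}\int_{I^+}F(Z_t,Z_{t'})\,dt'\,dt.$$

The first proposition shows that, given the path, each step of (5) is a contraction on average.

**Proposition 2.1** *Assume H1–H6, and let $\kappa$ be a small enough constant. There are $c_6\in(0,1)$ and an event $\mathcal G$, determined by the path and with negligible complement, on which the following hold for all $k$ and $R$. First, $\Pi_k(z\in R)+\Pi_k(z'\in R)\lesssim\eta^D$. Second, for all $\theta$,*
$$\theta+\frac{E_Z\Phi_k(\theta)}{2c_1b^2}-\theta^*=A_k(\theta-\theta^*)+\epsilon_k .$$
*Here $\epsilon_k$ and the linear map $A_k$ depend only on the path, $\|\epsilon_k\|_\infty\lesssim\eta^\beta$, and $A_k$ has norm at most $1-c_6$ for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.*

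*Proof* Put $\mathsf d(z,z')=\min\{1,|z-z'|/\eta\}$. Let $\mathcal G$ be the event that, for all $k$ and $R$:

(i) $\Pi_k(z\in R)$ and $\Pi_k(z'\in R)$ are at most $2c_1\eta^D$;

(ii) the eigenvalues of $\eta^{-D}\int1_R(z)\mathbf q_R(z)\mathbf q_R(z)^{\top}d\Pi_k$ lie in $[1/(2c_1),2c_1]$;

(iii) $\int1_R(z)\,\mathsf d(z,z')\,d\Pi_k\le2c_1c_4\kappa\eta^D$.

By H1, H5 and $(2\tau)^\gamma\le\kappa\eta$, the expectations satisfy these bounds without the factors 2. Each integral is an average of $n_k$ terms of a local sequence with $E|\xi_0|\lesssim\eta^D$. So $\mathcal G^c$ is negligible by Lemma 2.2(a) and (10).

Given the path, the points in $I^-$ and $I^+$ are independent. Therefore
$$E_Z\Phi_k(\theta)_R=\eta^{-D}\int1_R(z)\mathbf q_R(z)\,\omega(z)\omega(z')\Big[\frac1{\omega(z')}-v_\theta(z,z')\Big]d\Pi_k.$$
By (9) and (i), $\|E_Z\Phi_k(\theta^*)\|_\infty\lesssim\eta^\beta$. Also $E_Z\Phi_k(\theta)=E_Z\Phi_k(\theta^*)-L(\theta-\theta^*)$, where
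$$(Le)_R=\eta^{-D}\int1_R(z)\mathbf q_R(z)\,\omega(z)\omega(z')\,v_e(z,z')\,d\Pi_k.$$
Thus $A_k=\mathrm{Id}-L/(2c_1b^2)$.

Define $L^0$ in the same way, with $v_e(z)$ in place of $v_e(z,z')$. It is block diagonal and symmetric. By (ii) and H2, its eigenvalues lie in $[a^2/(2c_1),2c_1b^2]$. So $\mathrm{Id}-L^0/(2c_1b^2)$ has both norms at most $1-2c_6$, where $c_6=a^2/(8c_1^2b^2)$.

It remains to bound $L-L^0$. The definition of $v_e$ gives
$$|v_e(z,z')-v_e(z)|\lesssim\mathsf d(z,z')\big(|e_{R(z)}|+|e_{R(z')}|\big).$$
Then (iii) yields $\|(L-L^0)e\|_\infty\lesssim\kappa\|e\|_\infty$. By the Cauchy–Schwarz inequality, (i) and (iii),
$$|\langle w,(L-L^0)e\rangle|\lesssim\eta^{-D}\Big(\int|w_{R(z)}|^2\,\mathsf d\,d\Pi_k\Big)^{\frac12}\Big(\int\big(|e_{R(z)}|^2+|e_{R(z')}|^2\big)d\Pi_k\Big)^{\frac12}\lesssim\sqrt\kappa\,\|w\|_2\|e\|_2 .$$
The constants in these two bounds do not depend on $\kappa$. For small $\kappa$, both norms of $(L-L^0)/(2c_1b^2)$ are therefore at most $c_6$. □

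**Proposition 2.2** *Assume H1–H6, and put $e^k=\theta^k-\theta^*$. The event $\{\|e^M\|_\infty>1\}$ is negligible. On $\mathcal G$, for $u\ge2$ and every array $w$ determined by the path,*
$$\big(E_Z|\langle w,e^M\rangle|^u\big)^{1/u}\lesssim\eta^\beta\|w\|_1+\sqrt\nu\,\|w\|_2.\tag{11}$$

*Proof* Fix a path in $\mathcal G$. For fixed $\theta$, write $\langle w,\Phi_k(\theta)\rangle=\sum_I\zeta_I$, with one term for each interval $I\subset B_k$. The terms are conditionally independent, and
$$|\zeta_I|\lesssim\frac{1+\|\theta\|_\infty}{n_k\eta^D}\Big(1+\frac{N(I^+)}\tau\Big)\sum_{T_i\in I^-}|w_{R(W_i)}|,$$
where $N(\cdot)$ counts sampling times.

We have $E_ZN(I^\pm)^u\lesssim\tau$, so $E_Z(1+N(I^+)/\tau)^u\lesssim\tau^{1-u}$. Given their number, the points in $I^-$ are independent with density at most $b/(a\tau)$. Hence the last sum has $u$th moment $\lesssim\int_{I^-}|w_{R(Z_t)}|^udt$. By (i),
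$$\sum_IE_Z|\zeta_I|^u\lesssim(1+\|\theta\|_\infty)^u(n_k\tau\eta^D)^{1-u}\|w\|_2^u .$$
The inequality of Rosenthal (1970) bounds the $u$th central moment of $\sum\zeta_I$ by a multiple of $(\sum E_Z\zeta_I^2)^{u/2}+\sum E_Z|\zeta_I|^u$.

Let $\xi^k$ be $\Phi_k(\theta)-E_Z\Phi_k(\theta)$, evaluated at $\theta=\theta^{k-1}$ and divided by $2c_1b^2$. Put $x_k=(E_Z\|e^k\|_\infty^u)^{1/u}$. Given the path, $\theta^{k-1}$ is independent of the points in $B_k$. With (10), we obtain
$$\big(E_Z|\langle w,\xi^k\rangle|^u\big)^{1/u}\lesssim(M+1-k)\sqrt\nu\,(1+x_{k-1})\|w\|_2.\tag{12}$$

Apply (12) to each coordinate vector and add the $u$th powers. For every sufficiently large fixed $u$,
$$\big(E_Z\|\xi^k\|_\infty^u\big)^{1/u}\lesssim\eta^{-D/u}M\sqrt\nu\,(1+x_{k-1})\lesssim\nu^{1/4}(1+x_{k-1}).$$
Proposition 2.1 gives $e^k=A_ke^{k-1}+\epsilon_k+\xi^k$. Since $\eta^\beta\le\sqrt\nu$, it follows that
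$$x_k\le(1-c_6/2)\,x_{k-1}+C\nu^{1/4}.$$
Thus $\max_kx_k\lesssim1$ and $x_M\lesssim\nu^{1/4}$. By Jensen's inequality these bounds hold for all $u\ge2$. Markov's inequality proves the first assertion.

Put $w^k=A_{k+1}^{\top}\cdots A_M^{\top}w$. By duality, $\|w^k\|_i\le(1-c_6)^{M-k}\|w\|_i$ for $i=1,2$. Moreover,
$$\langle w,e^M\rangle=\langle w^0,e^0\rangle+\sum_{k=1}^M\langle w^k,\epsilon_k\rangle+\sum_{k=1}^M\langle w^k,\xi^k\rangle .$$
The first two terms are $\lesssim\eta^\beta\|w\|_1$ in absolute value. Each $w^k$ is determined by the path, so (12) bounds the conditional $L^u$ norm of the third by a multiple of $\sqrt\nu\|w\|_2$. □

Let $\Psi_Q$ be the list of entries of $K_Q\mathbf p_Q\mathbf p_Q^{\top}$ and $K_Q\mathbf p_Q\rho$. Its length is fixed. Its members are bounded, vanish outside $\widetilde Q=Q\times[0,1]$, and have Lipschitz constants $\lesssim2^j$.

**Lemma 2.3** *Assume H1, H3 and $r\in B^s_{\tilde p,q}(H)$. Then $\|r-r_j\|_{\tilde p}\lesssim2^{-js}$. Whatever rule $\widehat S$ is used to build $\widehat r_j$,*
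$$\sup_Q|\widehat r_j-r_j|\lesssim\min\Big\{1,\ 2^{jd}\sum_{\psi\in\Psi_Q}|\widehat S(\psi)-S(\psi)|\Big\}.\tag{13}$$

*Proof* We have $\mathbf b_Q=2^{jd}\int K_Q\mathbf p_Q\,r\,h$. So the linear map $r\mapsto r_j$ fixes $\mathcal V_j$ and is bounded on $L^{\tilde p}$, uniformly in $j$. Lemma 1.1 gives the first claim.

Put $\lambda_Q=G_Q^{-1}\mathbf b_Q$ and $\Delta=c_0\|\widehat G_Q-G_Q\|+|\widehat{\mathbf b}_Q-\mathbf b_Q|$. Then
$$|G_Q(\widehat\lambda_Q-\lambda_Q)|\le|\widehat G_Q\widehat\lambda_Q-\widehat{\mathbf b}_Q|+\Delta\le|\widehat G_Q\lambda_Q-\widehat{\mathbf b}_Q|+\Delta\le2\Delta .$$
Together with $|\widehat\lambda_Q-\lambda_Q|\le2c_0$, this proves (13). □

**Proposition 2.3** *Assume H1–H6. For $0\le j\le j_1$ and $u\ge1$,*
$$E\|\widehat r_j-r_j\|_u^u\lesssim(2^{jd}/n)^{u/2}+\eta^{\beta u},\tag{14a}$$
$$E\big\|(|\widehat r_j-r_j|-t_j/2)_+\big\|_u^u\lesssim\eta^{\beta u}.\tag{14b}$$

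*Proof* By Jensen's inequality we may take $u\ge2$. Since $\widehat r_j-r_j$ is bounded, negligible events can be discarded.

Put $\delta=2^{-jd}$ and $\bar S(\psi)=n_0^{-1}\int_{B_0}\psi(Z_t)dt$. By Lemma 2.2(a), we may shrink $\mathcal G$ so that, for all $j\le j_1$, $Q$ and $R$,
$$\bar S(1_{\widetilde Q})\lesssim\delta,\qquad\bar S(1_{\widetilde Q\cap R})\lesssim\delta\eta+\nu^{-1/2}/n.\tag{15}$$
We work on $\mathcal E=\mathcal G\cap\{\|e^M\|_\infty\le1\}$. For $\psi\in\Psi_Q$, write $\widehat S(\psi)-S(\psi)=S_1+S_2+S_3$, where
$$S_1=\bar S(\psi)-S(\psi),\qquad S_2=\widehat S(\psi)-\bar S(\psi\omega\widehat v),\qquad S_3=\bar S\big(\psi(\omega\widehat v-1)\big).$$

Both parts of Lemma 2.2 apply to $S_1$, with $\xi_i^Q=\int_i^{i+1}\psi(Z_t)dt$.

Given the path and $\widehat v$, the variable $n_0S_2$ is a compensated Poisson integral. On $\mathcal E$ its integrand is bounded and its variance is $\lesssim n\delta$. Bernstein's inequality bounds its tail at $x$ by $2\exp\{-cx^2/(n\delta+x)\}$. So $E1_{\mathcal E}|S_2|^u\lesssim(\delta/n)^{u/2}$, and $|S_2|\le\sqrt{\delta/n}\,\ln n$ outside a negligible event.

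By (9) and (15), $S_3=\langle w,e^M\rangle+O(\delta\eta^\beta)$, where $w_R=\bar S(1_R\psi\omega\mathbf q_R)$. By (15) again,
$$\|w\|_1\lesssim\delta,\qquad\|w\|_2^2\le\|w\|_1\|w\|_\infty\lesssim\delta^2\eta+\nu^{-1/2}\delta/n .$$
Since $\nu\eta=\eta^{2\beta}$, inequality (11) gives
$$\big(E1_{\mathcal E}|S_3|^u\big)^{1/u}\lesssim\delta\eta^\beta+\nu^{1/4}\sqrt{\delta/n}.\tag{16}$$
Inserting the three moment bounds in (13) and summing over $Q$ proves (14a).

For (14b), note that $(|S_1|+|S_2|)/\delta=o(t_j)$ outside a negligible event. If the first term in (16) is the larger one, then $S_3/\delta$ has $L^u$ norm $\lesssim\eta^\beta$ on $\mathcal E$. Otherwise, Markov's inequality with (16) for arbitrarily large $u$ shows that $\{|S_3|>\sqrt{\delta/n}\}$ is negligible. In both cases (13) gives (14b). □

## 3 Proof of main theorem

### 3.1 Upper bounds

Note that $\eta^\beta\sim n^{-\alpha_\beta}$. If $\tilde p\ge p$, Lemma 2.3 gives $\|r-r_{j_0}\|_p\lesssim2^{-j_0s}$. Together with (14a), this proves (8a).

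The proof of (8b) follows the scheme of Donoho et al. (1996). For real $y$ and $e$,
$$|\mathrm{soft}_t(y+e)-y|\le\min\{|y|,2t\}+(|e|-t)_+ .$$
Indeed, if $|e|\le t$ then $\mathrm{soft}_t(y+e)$ lies between $0$ and $y$, and within $2t$ of $y$. The general case follows because $\mathrm{soft}_t$ is 1-Lipschitz.

Put $\Delta_j=r_j-r_{j-1}$. Since $t_{j-1}\le t_j$, the last inequality and (14b) yield
$$\big(E\|\widehat r_n^{\,non}-r\|_p^p\big)^{1/p}\lesssim\sum_{j=0}^{j_1}\big\|\min\{|\Delta_j|,t_j\}\big\|_p+\eta^\beta\ln n+\sum_{j>j_1}\|\Delta_j\|_p.\tag{17}$$
By Lemma 2.3 and (3), $\|\Delta_j\|_u\lesssim2^{-js(u)}$, where $s(u)=s-d(1/\tilde p-1/u)_+$.

Take $u=(1-2\alpha_0)p$. In the first case of the definition of $\alpha_0$, $u=pd/(2s+d)\le\tilde p$. In the second, $u=d(p-2)/(2(s-d/\tilde p)+d)\ge\tilde p$. In both cases $u\,s(u)=(p-u)d/2$. Hence
$$\big\|\min\{|\Delta_j|,t_j\}\big\|_p^p\le t_j^{p-u}\|\Delta_j\|_u^u\lesssim t_0^{2\alpha_0p}\le\big(n^{-\alpha_0}\ln^2n\big)^p .$$

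The last sum in (17) is $\lesssim2^{-j_1s(p)}$. This is $\lesssim n^{-\alpha_0}$, because $s(p)/d>\alpha_0$. The latter inequality is clear for $\tilde p\ge p$. For $\tilde p<p$, it follows from $\alpha_0\le s(p)/(2(s-d/\tilde p)+d)$ and $s>d/\tilde p$. This proves (8b).

### 3.2 Lower bound

Fix a smooth function $\zeta$ on $[0,1]$ with $|\zeta|\le1/2$, $\int\zeta=0$ and $\int\rho\zeta\ne0$. It exists by H3.

All our lower bounds use the following construction. Run two independent Poisson clocks on $\mathbb R$, with rates $1$ and $1/\tau$, where $\tau>0$ is now a free parameter. When the first clock rings, draw a new *anchor* from a fixed law. When either clock rings, draw a new value of $Z$ from a law that depends on the current anchor. Keep $Z$ constant between rings. The intervals between rings, intersected with $[0,n)$, are called *spells*, and $\ell$ denotes the length of a spell.

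**Lemma 3.1** *Suppose that, for each anchor, the possible values lie in a set of diameter at most $2\tau^\gamma$. Then $Z$ is stationary and satisfies H4 and H5. For integers $k\ge1$,*
$$E\sum_{\rm spells}\ell^{k+1}\le(k+1)!\,n\tau^k.\tag{18}$$

*Proof* Stationarity is clear. The intersection of an event in $\sigma(Z_u,u\ge t)$ with the event that the first clock rings in $(0,t]$ is independent of the past at time 0. So $\alpha_Z(t)\le e^{-t}$. Since $Z_0$ is independent of the clocks,
$$E(|Z_t-Z_0|\mid Z_0)\le\min\{1,t\}+2\tau^\gamma\min\{1,t/\tau\}\le3t^\gamma .$$
The sum in (18) is at most $\int_0^n\ell(t)^kdt$, where $\ell(t)$ is the distance between the two rings around $t$. This distance has a gamma law with shape 2 and rate $1+1/\tau$. □

We may reveal the clocks and anchors to the statistician. Their law will be the same under all hypotheses. Given them, the spells are independent. A spell shows its number of sampling times, their uniformly distributed positions, and its value of $Z$ if that number is positive.

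Let $\phi\ne0$ be smooth, with compact support in $(0,1)^d$, $|\phi|\le1$ and $\int\phi=0$. Let $\phi_Q$ be its copy on $Q$. For $\mathcal A\subset\mathcal D_j$ and $\sigma\in\{0,1\}^{\mathcal A}$, put
$$g_\sigma(x,y)=1+\varepsilon\,\zeta(y)\sum_{Q\in\mathcal A}\sigma_Q\phi_Q(x).$$
Let the anchor $(Q,y)$ be uniform on $\mathcal D_j\times[0,1]$. Let the value be $(x,y)$, where $x$ has density $2^{jd}g_\sigma(\cdot,y)$ on $Q$. Then $Z_0$ has density $g_\sigma$, $h\equiv1$, and
$$r_\sigma=\int\rho+\varepsilon\Big(\int\rho\zeta\Big)\sum_{Q\in\mathcal A}\sigma_Q\phi_Q .$$
We have $\Omega_m(r_\sigma,t)_{\tilde p}\lesssim\varepsilon(2^{-jd}\#\mathcal A)^{1/\tilde p}\min\{1,(2^jt)^m\}$. So the Besov seminorm of $r_\sigma$ is $\lesssim\varepsilon2^{js}(2^{-jd}\#\mathcal A)^{1/\tilde p}$.

Put $\lambda=(a+b)/2$. We use three choices of the parameters, the second only when $\tilde p<pd/(2s+d)$.

| Choice | $\omega$ | $\tau$ | $\mathcal A$ | $\varepsilon$ | order of $2^j$ |
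|---|---|---|---|---|---|
| 1 | $\lambda$ | $1$ | $\mathcal D_j$ | $c2^{-js}$ | $n^{1/(2s+d)}$ |
| 2 | $\lambda$ | $1$ | one cube | $c2^{-j(s-d/\tilde p)}$ | $n^{1/(2(s-d/\tilde p)+d)}$ |
| 3 | $\lambda/g_\sigma$ | $2^{-j/\gamma}$ | $\mathcal D_j$ | $c2^{-j\beta'}$ | $n^{1/(2\beta'+d+1/\gamma)}$ |

In choice 3, the function $\omega-\lambda$ has Hölder norm $O(c)$. So for a small constant $c$, Lemma 3.1 shows that all these models belong to $\mathcal M_\beta$.

Let $\sigma$ and $\sigma'$ differ only at $Q$, with $\sigma_Q=1$. We claim that the Kullback–Leibler divergence between the two laws of the data satisfies
$$\mathrm{KL}(P_\sigma,P_{\sigma'})\lesssim n\tau2^{-jd}\varepsilon^2.\tag{19}$$
Only spells whose anchor has cube $Q$ contribute, and each spell is of this kind with probability $2^{-jd}$. In choices 1 and 2, such a spell contributes $O(\varepsilon^2)$ even if its value is revealed. The expected number of spells is $2n+1$, so (19) holds.

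In choice 3, consider such a spell with $\ell\le1$. Put $G=g_\sigma(x,y)=1+O(\varepsilon)$. If the spell has $i\ge1$ sampling times, the likelihood ratio is
$$G^{1-i}\exp\{\lambda\ell(1-1/G)\}.$$
If $i=0$, the ratio is the average of this expression over $x\in Q$. Since $G$ has average 1, the ratio is $1+O(\ell\varepsilon)$ for both $i=0$ and $i=1$. For $i\ge2$ it is $1+O(C^i\varepsilon)$, and this case has $P_{\sigma'}$-probability at most $(\lambda\ell)^i/i!$. So the $\chi^2$ divergence of the spell, and hence its Kullback–Leibler divergence, is $O(\ell^2\varepsilon^2)$.

For $\ell>1$, revealing $x$ gives the bound $O((1+\ell)\varepsilon^2)=O(\ell^2\varepsilon^2)$. Now (18) with $k=1$ proves (19).

In all three choices the right side of (19) is $O(c^2)$. For small $c$, Pinsker's inequality bounds the total variation distance between $P_\sigma$ and $P_{\sigma'}$ by $1/2$. Also, for any estimator,
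$$\int_Q|\widehat r-r_\sigma|^p+\int_Q|\widehat r-r_{\sigma'}|^p\gtrsim\varepsilon^p2^{-jd}.$$
Averaging over $\sigma$ and summing over $Q\in\mathcal A$, as in Assouad's lemma (Tsybakov 2009), we get
$$\max_\sigma E_\sigma\|\widehat r-r_\sigma\|_p^p\gtrsim\varepsilon^p2^{-jd}\#\mathcal A .$$
Choices 1 and 2 give $n^{-p\alpha_0}$, and choice 3 gives $n^{-p\alpha_{\beta'}}$. This proves (8c). □

## 4 Weights without smoothness

This section proves Theorem 1.1. We use polynomial approximation and moment matching, as in Lepski et al. (1999) and Wu and Yang (2019). To reach the exact constant, the approximation is carried out at all time scales, with a different degree at each.

Put $\Gamma=\sqrt{\gamma\varkappa\ln n}$. Let $\mathsf T_i(x)=\cos\big(i\arccos\frac{a+b-2x}{b-a}\big)$ be the Chebyshev polynomials of $[a,b]$. Since $\cosh\varkappa=(a+b)/(b-a)$, we have $\mathsf T_i(0)=\cosh(i\varkappa)$.

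### 4.1 Upper bound

The Fourier series of the Poisson kernel gives $1/x=\sum_{i\ge0}u_i(x)$ on $[a,b]$, where $u_0=(ab)^{-1/2}$ and $u_i=2(ab)^{-1/2}e^{-i\varkappa}\mathsf T_i$ for $i\ge1$. Put
$$J=\lfloor(\ln n)^{2/3}\rfloor,\qquad k_l=\min\Big\{J,\Big\lfloor\frac{\ln n-(\ln n)^{3/4}}{l\ln2}\Big\rfloor\Big\}\quad(1\le l\le J).$$
Define $F_0(x)=x\sum_{i\le J}u_i(x)$ and
$$F_l(x,y)=\frac{xy(y-x)}4\sum_{i_1+i_2+i_3\le k_l}u_{i_1}(x)\,u_{i_2}(y)\,u_{i_3}\Big(\frac{x+y}2\Big).$$
For $x,y\in[a,b]$,
$$|F_0(x)-1|\lesssim e^{-\varkappa J},\qquad\Big|F_l(x,y)-\frac{y-x}{2(x+y)}\Big|\lesssim J^2e^{-\varkappa k_l}.\tag{20}$$
The polynomial $F_l$ is divisible by $xy$ and has degree at most $k_l+3$. The absolute values of its coefficients sum to at most $C^{k_l+3}$.

Let $\mathcal I_l$ be the partition of $[0,n)$ into intervals of length $2^{-l}$. For a bounded function $\psi$, let $\bar\psi_I$ be the average of $\psi(W_i)$ over $T_i\in I$, or 0 if $N(I)=0$. Write $(N)_i=N(N-1)\cdots(N-i+1)$. Let $F_0[I]$ be obtained from $F_0$ by replacing each power $x^i$ by $(N(I))_i/|I|^i$. Define $F_l[I^-,I^+]$ in the same way in both variables, where $I^\pm$ are the halves of $I$. In place of (6), we use
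$$\widehat S(\psi)=\frac1n\sum_{I\in\mathcal I_0}\bar\psi_IF_0[I]+\frac1n\sum_{l=1}^J\sum_{I\in\mathcal I_{l-1}}|I|\,(\bar\psi_{I^-}-\bar\psi_{I^+})F_l[I^-,I^+].$$

*Conditional variance.* For a Poisson variable $N$ with mean $x$,
$$E(N)_i^2=\sum_{k=0}^i\binom ik^2k!\,x^{2i-k}\le x^i(x+i)^i .$$
So the conditional variance of the part of $\widehat S(\psi)$ with index $l$ is at most
$$n^{-1}(CJ2^l)^{k_l+3}\le\exp\{-(\ln n)^{3/4}+O(J\ln J)\}.$$
That of the first part is at most $n^{-1}(CJ)^{J+1}$. Hence $E|\widehat S(\psi)-E_Z\widehat S(\psi)|\lesssim\exp\{-\frac13(\ln n)^{3/4}\}$.

*Conditional mean.* Let $\lambda_I$ be the average of $\omega(Z_t)$ over $I$. Let $w_I$ be the average of $\psi(Z_t)$ over $I$, weighted by $\omega(Z_t)$. For $i\ge1$,
$$E_Z\big[\bar\psi_I(N(I))_i\big]=w_I(|I|\lambda_I)^i .$$
Thus $E_Z\widehat S(\psi)$ is obtained by replacing $\bar\psi_I$ by $w_I$ and evaluating the polynomials at $\lambda_I$ and $(\lambda_{I^-},\lambda_{I^+})$. On the other hand,
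$$\frac{w_{I^-}+w_{I^+}}2-w_I=(w_{I^-}-w_{I^+})\frac{\lambda_{I^+}-\lambda_{I^-}}{2(\lambda_{I^-}+\lambda_{I^+})}.$$
So if the approximations in (20) were exact, $E_Z\widehat S(\psi)$ would telescope to $n^{-1}\sum_{I\in\mathcal I_J}|I|w_I$. Put
$$O_l=\frac1n\sum_{I\in\mathcal I_l}\frac1{|I|}\int_I\int_I|\psi(Z_t)-\psi(Z_{t'})|\,dt\,dt'.$$
By H2 and (20),
$$\Big|E_Z\widehat S(\psi)-\frac1n\int_0^n\psi(Z_t)dt\Big|\lesssim e^{-\varkappa J}+J^2\sum_{l=1}^Je^{-\varkappa k_l}O_{l-1}+O_J .$$
By H4, each $O_l$ and the time average have variance $O(1/n)$.

Now let $\psi\in\Psi_Q$ with $Q\in\mathcal D_j$. Stationarity gives
$$E\,|\psi(Z_t)|1_{\{U_0\notin Q\}}=E\big(|\psi(Z_0)|-|\psi(Z_t)|\big)1_{\{U_0\in Q\}} .$$
With H1 and H5, this implies
$$E|\psi(Z_t)-\psi(Z_0)|\le2E\,|\psi(Z_t)-\psi(Z_0)|1_{\{U_0\in Q\}}\lesssim2^{-jd}\min\{1,2^jt^\gamma\}.$$
So $EO_l\lesssim2^{-jd}\min\{1,2^{j-l\gamma}\}$.

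Take $2^j\sim e^{v\Gamma}$ with $v=c(s)/s$. Since $\Gamma=o(J)$, the preceding bounds give
$$2^{jd}|\widehat S(\psi)-S(\psi)|\lesssim J^3\max_{1\le l\le J}e^{-\varkappa k_l}\min\{1,2^{j-l\gamma}\}+\mathcal R,\qquad E\mathcal R\le e^{-cJ},$$
with $\mathcal R\ge0$ and some $c>0$.

For $x=l\gamma\ln2/\Gamma$, we have $e^{-\varkappa k_l}\lesssim e^{-\varkappa J}+e^{-(1-o(1))\Gamma/x}$, uniformly in $l$. The minimum of $1/x+(x-v)_+$ over $x>0$ equals $2-v$ for $v\le1$ and $1/v$ for $v\ge1$. For our choice of $v$ it equals $c(s)$. The term containing the maximum is therefore at most $e^{-(c(s)-o(1))\Gamma}$.

Finally, $E\min\{1,\mathcal R\}^p\le E\mathcal R$, and $\|r-r_j\|_p\lesssim2^{-js}\sim e^{-c(s)\Gamma}$. By (13), $\widehat r_j$ attains the upper bound.

### 4.2 Lower bound

Let $\lambda_0<\dots<\lambda_k$ be the points of $[a,b]$ where $\mathsf T_k(\lambda_i)=(-1)^i$, and let $L_i$ be their Lagrange polynomials. The sign of $L_i(0)$ is $(-1)^i$, so $\sum_i|L_i(0)|=\mathsf T_k(0)=\cosh(k\varkappa)$. Let $(\Lambda,\Sigma)$ equal $(\lambda_i,(-1)^i)$ with probability $|L_i(0)|/\cosh(k\varkappa)$. Interpolation at 0 gives
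$$E\,\Sigma\Lambda^l=0\quad(1\le l\le k),\qquad E\,\Sigma=\mu_k:=1/\cosh(k\varkappa).\tag{21}$$

Put $u=\min\{1,\sqrt s\}$ and $k=\lceil u\Gamma/\varkappa\rceil$. Define $\tau$ by $n(k+1)!(2b)^{k+1}\tau^k=1/4$. In this subsection, let
$$\eta=\tau^\gamma,\qquad N=\big\lfloor\min\{(\mu_k\eta)^{-1/(s+1)},(2\eta)^{-1}\}\big\rfloor .$$
Then $\mu_k\sim e^{-u\Gamma}$ and $\eta=e^{-(1/u+o(1))\Gamma}$. Considering $s\ge1$ and $s<1$ separately, we find
$$\varepsilon:=\mu_k\sin(\pi N\eta)=e^{-(c(s)+o(1))\Gamma},\qquad\varepsilon N^s\le\pi.\tag{22}$$

*The two hypotheses.* Split $[0,1]$ into $L$ equal intervals, and give each an independent copy of $(\Lambda,\Sigma)$ as its label. This defines random step functions $\Lambda(y)$ and $\Sigma(y)$. Put
$$\omega(x,y)=\Lambda(y),\qquad\chi(y)=\zeta(y)\Sigma(y)-\int\zeta\Sigma .$$

For fixed labels and $\iota\in\{0,1\}$, apply the construction of Sect. 3.2 as follows. The anchor has three independent uniform parts: $\xi\in\mathbb R/2\mathbb Z$, $x'\in[0,1]^{d-1}$, and one of $\lceil1/\eta\rceil$ equal subintervals of $[0,1]$. Given the anchor, draw $y$ uniformly in that subinterval. Then draw $\sigma=\pm1$ with probability
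$$\tfrac12\big(1+\iota c\,\sigma\chi(y)\sin(\pi N\xi)\big).$$
The value is $(\mathrm{dist}(\xi+\sigma\eta,2\mathbb Z),x',y)$.

Lemma 3.1 applies, and the density of $Z_0$ is
$$g_\iota(x,y)=1-\iota c\,\chi(y)\sin(\pi N\eta)\cos(\pi Nx_1).$$
So $h\equiv1$, and the regression functions are
$$r^{(0)}=\int\rho,\qquad r^{(1)}=r^{(0)}-c\Big(\int\rho\chi\Big)\sin(\pi N\eta)\cos(\pi Nx_1).$$

Keep $n$ fixed and let $L\to\infty$. Then $\int\zeta\Sigma\to0$ and $\int\rho\chi\to\mu_k\int\rho\zeta$ in probability. For a small constant $c$, the model with $\iota=0$ always belongs to $\mathcal M_0$. By (22), with probability tending to one, the model with $\iota=1$ also belongs to $\mathcal M_0$ and satisfies $\|r^{(1)}-r^{(0)}\|_1\ge2c'\varepsilon$ for a constant $c'>0$.

*The distance between the hypotheses.* Average the two laws of the data over the labels, and reveal the clocks, the anchors and all the values $y$. There are finitely many spells, and their values $y$ are almost surely distinct. So as $L\to\infty$, the averaged laws converge in total variation to the laws in which each spell has its own independent label and $\chi=\zeta(y)\Sigma$.

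In this limit the spells are conditionally independent. The probability that a spell has no sampling time does not depend on $\iota$. For $i\ge1$, the two probabilities of $i$ sampling times and a given sign differ by at most
$$\tfrac12\big|E\,\Sigma e^{-\ell\Lambda}(\ell\Lambda)^i/i!\big| .$$
Expand the exponential and use (21). The total variation distance for one spell is then at most
$$\min\Big\{1,\sum_{l>k}\frac{(2b\ell)^l}{l!}\Big\}\le(2b\ell)^{k+1}.$$
By (18) and the choice of $\tau$, the distance between the two limit laws is at most $1/4$.

Take $L$ so large that the distance between the averaged laws is at most $1/3$, and the exceptional labels have probability at most $1/6$. Apply this to the event $\{\|\widehat r-r^{(0)}\|_1\ge c'\varepsilon\}$. Either it has probability at least $1/4$ under $\iota=0$, or its complement has probability at least $5/12$ under $\iota=1$. In both cases, some model in $\mathcal M_0$ satisfies
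$$P(\|\widehat r-r\|_1\ge c'\varepsilon)\ge1/4 .$$
Together with (22), this completes the proof of Theorem 1.1. □
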